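\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Limits to Constant-per-Iteration Likelihood Ratio Tests for Online Changepoint Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ward, Romano, Eckley and Fearnhead perform the likelihood-ratio test for a change in a one-parameter exponential family at an empirically constant cost per iteration. We show that one nuisance parameter can put a constant worst-case cost out of reach of every algorithm, even when the pruning of candidate changepoints is unaffected. For a Gaussian change in mean with unknown variance, and any threshold between $6$ and $\sqrt N$, running the exact test on $N$ observations takes $\Omega(N\log N)$ operations in the worst case in the algebraic computation tree model. With known variance $O(N)$ operations suffice. The same lower bound holds for reporting the known-variance statistic at each time, and for thresholding the sum of the statistics of two streams. All three bounds are tight: we give an online algorithm with amortised cost $O(\log T)$ at time $T$ on every stream. We also find the average cost of the adaptive maxima check of Ward et al.\ for Gaussian data with known pre-change distribution, a change at time zero and threshold $A\log N$, $A>2$. It maximises $1+o(1)$ curves per iteration under no change, but about $(\log N)/(8A)$ for a change that takes $N$ observations to detect.
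\end{abstract}

\section{Introduction}

A changepoint detector that monitors a data stream has to keep pace with it. This is a real constraint when, for instance, gamma ray bursts are to be detected on board a small satellite \citep{grb}, or when many streams are monitored together \citep{mei}. In such applications the likelihood-ratio test \citep{sv} is attractive, because neither the time nor the size of the change has to be specified. It is therefore natural to ask how little work per observation this test can be made to need.

There has been steady progress on upper bounds. The FOCuS algorithm \citep{focus} discards changepoint locations that can never again be optimal, which leaves $O(\log T)$ of them on average at time $T$. The idea has been extended to multivariate data \citep{md} and to autoregressive noise \citep{ar}; see \citet{software} for a recent account. Grid methods have logarithmic cost on every stream, but only approximate the test \citep{moen}.

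\citet{ward} made two further contributions. They proved that the standard one-parameter exponential families share a single pruning rule. They also introduced an adaptive maxima check, which uses an upper bound on the statistic to avoid evaluating most of the retained locations, and which has constant average cost in their simulations. They note that their method is restricted to one parameter, and suggest using it as a component of procedures that combine statistics across streams.

In this paper we find limits to how far the constant cost can be taken. Our main result concerns the Gaussian change in mean with the variance estimated from the stream. The pruning is exactly as for known variance, and only the threshold becomes data-dependent. Nevertheless, for thresholds between $6$ and $\sqrt N$, every exact algorithm built from arithmetic, square roots and comparisons needs order $\log N$ operations per iteration on some stream of length $N$. The same is true for the sum of just two known-variance statistics, and for reporting the value of one. We give an algorithm that matches these bounds. We know of no earlier super-constant lower bound on the per-iteration cost of any of the three problems. Finally, for Gaussian data with known pre-change distribution, we prove that the adaptive check has constant average cost under no change, and show that this fails for weak changes.

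\section{Background}

\subsection{Problem Statement}

We observe $x_1,x_2,\ldots$, modelled as independent Gaussian variables with a common variance and at most one change in mean. Let $S_t=x_1+\cdots+x_t$. To treat known and unknown pre-change means together, represent the data by points $P_t=(c_t,y_t)$, where
\[
(c_t,y_t)=\begin{cases}(t,\;S_t),\quad t\ge t_0=0,&\text{if the pre-change mean is known to be }0,\\
(-1/t,\;S_t/t),\quad t\ge t_0=1,&\text{if it is unknown.}\end{cases}
\]
We call $c_t$ the clock. For points $P=(c,y)$ and $P'=(c',y')$ with $c<c'$, let $w(P,P')=(y'-y)^2/(c'-c)$. This is convex in each of the two points. In both cases $w_{\tau,T}=w(P_\tau,P_T)$ is the reduction in the residual sum of squares of $x_{1:T}$ from fitting a change at $\tau$. Define
\[
W_T=\max_{t_0\le\tau<T}w_{\tau,T},\qquad V_T=\sum_{t=t_0+1}^T w_{t-1,t}.
\]
Then $V_T$ is the residual sum of squares with no change. If the variance is known to be $1$, twice the log-likelihood ratio is $W_T$, and the test raises an alarm once $W_T$ exceeds a threshold $\lambda$.

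We measure cost in the usual algebraic model. An algorithm may apply $+,-,\times,\div,\sqrt{\ }$ and comparisons to real numbers at unit cost, and may use any constants that do not depend on the data. It may not round data-dependent numbers or apply transcendental functions to them. Memory is unrestricted. For a fixed length of input, such an algorithm is an algebraic computation tree \citep{benor}.

\subsection{FOCuS and the known variance test}\label{sec:known}

FOCuS retains only vertices of the convex hull of the cumulative sums. The adaptive check then rests on the inequality $w_{r,t}\le w_{r,s}+w_{s,t}$. We will need the exact gap in this inequality. Take points $P,P',P''$ with successive clock increments $d,d'>0$ and slopes $\sigma,\sigma'$, and let $z$ be the vertical distance from $P'$ to the chord $PP''$. Expanding the squares gives
\begin{equation}\label{eq:gap}
w(P,P')+w(P',P'')-w(P,P'')=\frac{dd'}{d+d'}(\sigma-\sigma')^2=z^2\Big(\frac1d+\frac1{d'}\Big).
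\end{equation}

For known variance and a fixed threshold, a constant amortised cost is attainable on every stream. An increase is flagged when $y_T>\min_\tau\{y_\tau+\sqrt{\lambda(c_T-c_\tau)}\}$. As functions of the clock, two of these boundaries cross at most once, at an explicit point, and the newer one is the lower before they cross. Their lower envelope can therefore be kept on a stack, with each boundary pushed and popped at most once. This is the method of \citet{gg}, and we mention it only as the benchmark for what follows.

\section{Unknown Variance}

When the variance is unknown, as in the model of \citet{hawkins}, twice the log-likelihood ratio is $T\log\{V_T/(V_T-W_T)\}$. The \emph{unknown variance test} thus raises an alarm at the first $T\ge3$ for which
\[
W_T>\kappa_TV_T,\qquad\text{where }\kappa_T=1-e^{-\lambda/T}.
\]
The optimal $\tau$ is the same as for known variance, so FOCuS prunes the same locations, and $V_T$ is updated at constant cost. One might therefore expect the test to be no harder than before. However, it can be made to solve a separate search problem at a constant fraction of all iterations.

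\begin{proposition}\label{prop:hard}
Let the pre-change mean be known or unknown. There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$ and $6\le\lambda\le\sqrt N$. There are $m\ge N/13$ closed intervals, each divided into $k\ge N^{1/21}$ cells by $k+1$ knots, and a map $\sigma\mapsto x_{1:N}(\sigma)$ on their product, computable in $O(N)$ operations, such that the unknown variance test applied to $x_{1:N}(\sigma)$
\begin{itemize}
\item[(a)] raises no alarm if every coordinate of $\sigma$ is the midpoint of a cell;
\item[(b)] raises an alarm if some coordinate of $\sigma$ is a knot.
\end{itemize}
\end{proposition}
{\bf Proof:} See Appendices \ref{app:build} and \ref{app:stop}.

\medskip
The idea is to make the bound of \citet{ward} almost tight. Suppose that $k+1$ locations tie for the maximum of $w(\cdot,F)$ at some point $F$, and that $P_T$ lies on a ray from $F$ with slope $\sigma$. By (\ref{eq:gap}), the bound obtained by splitting at $F$ is attained precisely when $\sigma$ equals the slope from one of the tied locations to $F$. We add an alternating component to the data, which steers the variance estimate so that $\kappa_TV_T$ sits just below this bound. Deciding whether to stop then amounts to looking up $\sigma$ in a list of slopes.

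The difficulty is that the stream cannot move freely. Each observation creates a new candidate location, and any abrupt movement would end the test. As a result we can use one list for only $o(N)$ iterations. We therefore place many lists around a single small change in mean, and arrange for them to tie at successive times.

\begin{theorem}\label{thm:lower}
There are absolute constants $C>0$ and $N_0$ with the following property. Let the pre-change mean be known or unknown, $N\ge N_0$ and $6\le\lambda\le\sqrt N$. In the algebraic model, any algorithm that exactly performs the unknown variance test uses at least $CN\log N$ operations on some stream of length $N$ that raises no alarm. This holds even if the whole stream is given in advance, and also for the expected cost of a randomised algorithm that never errs.
\end{theorem}
{\bf Proof:} See Appendix \ref{app:count}.

\medskip
The range of $\lambda$ includes the thresholds of order $\log N$ that control false alarms over $N$ observations. Once Proposition \ref{prop:hard} is available, the proof is the component counting argument of \citet{benor}. Logarithmic bounds are familiar for convex hull problems in which points and queries can be chosen freely \citep[e.g.][]{jb}. Section \ref{sec:known} shows that they do not automatically transfer to changepoint tests.

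Given $W_T$, the unknown variance test needs only $O(1)$ further operations per iteration. So for known variance, reporting the statistic is harder than comparing it with a fixed threshold.

\begin{corollary}\label{cor:value}
In the algebraic model, computing $W_T$ for all $T\le N$ takes $\Omega(N\log N)$ operations in the worst case, whether the pre-change mean is known or unknown.
\end{corollary}

\section{Two Data Streams}

\citet{mei} monitors several streams by adding their CUSUM statistics, and \citet{ward} point to this as a route from their algorithm to multivariate data. Consider the smallest case, two unit-variance streams with statistics $W_T$ and $W_T'$. The \emph{two-stream test} raises an alarm once $W_T+W'_T>\lambda$. Here the second stream can take over the role of the variance estimate.

\begin{theorem}\label{thm:two}
Let the two pre-change means be both known or both unknown. The conclusion of Theorem \ref{thm:lower} holds for the two-stream test, for every $\lambda>0$.
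\end{theorem}
{\bf Proof:} See Appendix \ref{app:two}.

\medskip
By contrast, thresholding $\max(W_T,W'_T)$ has constant amortised cost, as it just runs two separate tests.

\section{A Matching Algorithm}

The logarithmic cost of FOCuS is an average over random data. On a strictly increasing positive sequence it retains every location. To see that our bounds are tight we need a guarantee for every stream.

\begin{theorem}\label{thm:upper}
For known or unknown pre-change mean, there is a deterministic online algorithm in the algebraic model that reports $W_T$ exactly at each time $T$, and has used $O(T\log T)$ operations by time $T$, on every stream.
\end{theorem}
{\bf Proof:} See Appendix \ref{app:upper}.

\medskip
We divide the past into blocks, as in \citet{bs}, and make each block searchable at all future times using persistent trees \citep{st}. The problem resembles farthest-point search among points that arrive in convex position \citep{aronov}. Searching every block would be too slow. What avoids this is the equality case of (\ref{eq:gap}): a location that is the best of a given set for some value of the next observation remains so, for some value, at all later times. We can thus precompute one representative per block, and use the representatives to select three blocks to search.

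\begin{corollary}
In the algebraic model, the optimal worst-case amortised cost per iteration over $N$ observations is $\Theta(\log N)$ for the unknown variance test with $6\le\lambda\le\sqrt N$, for the two-stream test with $\lambda>0$, and for reporting $W_T$.
\end{corollary}

\section{Adaptive Maxima Checking for Weak Changes}

So far we have considered the worst case. We now turn to the average cost of the adaptive check on data from the model it was designed for. Take known pre-change mean $0$ and variance $1$, and consider the check for an increase.

At time $T$ the algorithm holds locations $\tau_1<\cdots<\tau_K=T-1$. The intervals $[\tau_i,\tau_{i+1}]$ are the faces with positive slope of the convex minorant of $(t,S_t)_{0\le t\le T-1}$. Following Section 5 of \citet{ward}, for $i=K,K-1,\ldots$ it maximises the curve for $\tau_i$, which gives $w_{\tau_i,T}$, and forms the bound
\[
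U_i=\sum_{l<i}w_{\tau_l,\tau_{l+1}}+w_{\tau_i,T}.
\]
It moves to the next observation if $U_i\le\lambda$, and raises an alarm if $w_{\tau_i,T}>\lambda$. Let $R_T$ be the number of curves maximised at time $T$, with $R_T=0$ after an alarm.

\begin{theorem}\label{thm:avg}
Fix $A>2$ and $0\le\beta\le A$. Let $\lambda=A\log N$, and let $x_1,\ldots,x_N$ be independent Gaussian with variance $1$ and mean $\mu=\sqrt{\beta(\log N)/N}$. As $N\to\infty$,
\[
\frac1N\sum_{T=1}^N\mathbb E R_T=
\begin{cases}1+o(1),&\beta<A-\tfrac12,\\[4pt]
\left\{\dfrac{(\beta-A+\frac12)^2}{2\beta}+o(1)\right\}\log N,&A-\tfrac12\le\beta\le A.\end{cases}
\]
\end{theorem}
{\bf Proof:} See Appendix \ref{app:avg}.

\medskip
The case $\beta=0$ confirms the finding of about one curve per iteration under no change. The reason is not that the bound is tight. The proof shows that $U_K$ is then about $\frac12\log N$, while the statistic at a typical time is $O(\log\log N)$. The check is cheap because the threshold is larger still.

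When $\beta=A$ the change takes about $N$ observations to detect, and the statistic spends a constant fraction of them within $\frac12\log N$ of the threshold. The average cost is then asymptotic to $(\log N)/(8A)$. Maximising all stored curves costs about $\frac12\log N$, so the check saves only the constant factor $4A$.

\section{Discussion}

For the Gaussian change in mean, a constant worst-case amortised cost relies on comparing one statistic with a threshold that does not depend on the data. In the algebraic model, estimating the variance, adding a second statistic, or asking for the value each raises the optimal cost to order $\log N$.

These lower bounds have two restrictions. Like the classical bound for sorting, they depend on the model of computation, and say nothing about algorithms that use rounding and table look-up. They also use contrived streams, so they do not preclude a constant average cost on random data. The algorithm of Theorem \ref{thm:upper} stores the whole stream, and is intended to establish tightness.

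Theorem \ref{thm:avg} concerns one algorithm and a change at time zero. Its constant is small: $(\log N)/(8A)$ is below $1$ for $N=10^6$. This is consistent with the simulations of \citet{ward}, and the check remains very effective at such sample sizes.

\appendix
\section*{Appendices}
\section{Proofs}

\subsection{Constructing the hard streams}\label{app:build}

In Appendices \ref{app:build}--\ref{app:two}, asymptotic notation refers to $N\to\infty$ and is uniform in $\lambda$, $\sigma$ and all indices.

\paragraph{Scales.} Let $n=2\lceil N/6\rceil$. We construct $3n$ observations and keep the first $N$. The map $(c,y)\mapsto(ac+b,\sqrt a\,y)$ with $a>0$ preserves $w$. We may therefore take $c_t=t/n-1$ for known mean and $c_t=2-2n/t$ for unknown mean. In both cases $c_n=0$, $c_{2n}=1$ and $c_{3n}\le2$. For $n<t\le3n$ the steps $\Delta_t=c_t-c_{t-1}$ satisfy
\[
\frac2{9n}\le\Delta_t\le\frac2n,\qquad\frac{\Delta_{t+1}}{\Delta_t}=1+O(1/n),\qquad\Delta_t\le\frac1n\ \text{ if }t>2n.
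\]
As $v\to\infty$, the function $1/(1-e^{-1/v})$ is asymptotic to $v$ and its derivative tends to $1$. Hence for $n\le T\le3n$,
\begin{equation}\label{eq:kappa}
\frac1{\kappa_T}=(1+o(1))\frac T\lambda,\qquad\frac1{\kappa_T}-\frac1{\kappa_{T-1}}=\frac{1+o(1)}\lambda.
\end{equation}
Put $k=\lfloor n^{1/20}\rfloor$, $J=k^2$, $\delta=6(k+1)/n$, $\rho=J\delta$ and $\eta=n^{-4}$. Then $\rho\asymp n^{-17/20}$, and
\[
\delta/J=o(1/n),\qquad1/n=o(\rho),\qquad\rho=o(1/J),\qquad\lambda n\rho^2=o(1).
\]
Let $L=2\lceil n/(2J)\rceil$ and $T_j=2n+(j-1)L$ for $1\le j\le J$. \emph{Phase} $j$ consists of the times $T_j<T\le\min(T_j+L,3n)$. Write $f_j=c_{T_j}\in[1,2]$, so that $c_T-f_j=O(1/J)$ in phase $j$. A \emph{query time} is an even $T\le N$ that lies in some phase $j$ and has $T-T_j\ge L/2$. There are $m=(1+o(1))N/12$ query times.

\paragraph{The lists.} Let $\phi(c)=c/2+c^2$, and define
\[
a_j=(J-j)\delta,\quad\nu_j=1+4a_j,\quad q_j=\nu_j^2(f_j-a_j),\quad g_j=\phi(a_j)+\nu_j(f_j-a_j),\quad F_j=(f_j,g_j).
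\]
For $c\in[0,\rho]$ let
\[
\phi_j(c)=g_j-\sqrt{q_j(f_j-c)},\qquad s_j(c)=\sqrt{q_j/(f_j-c)}.
\]
Each point $P=(c,\phi_j(c))$ has $w(P,F_j)=q_j$, and the slope from $P$ to $F_j$ is $s_j(c)$.

The functions $\phi_j$ and $\phi$ have the same value and derivative at $a_j$. On $[0,\rho]$ we have $\phi_j'=\frac12+o(1)$ and $\phi_j''=(1+o(1))/(4f_j)\in(0,1)$. It follows that
\[
\tfrac12(c-a_j)^2\le\phi(c)-\phi_j(c)\le(c-a_j)^2.
\]
Let $\Phi=\max_j\phi_j$. On $[a_j,a_j+\delta/3]$ we have $\phi-\phi_j\le\delta^2/9$, whereas $\phi-\phi_i\ge2\delta^2/9$ for $i\ne j$. So $\Phi=\phi_j$ on this interval. In particular $\Phi(0)=0$. All chords of $\Phi$ have slope in $[0,1]$.

Let $n'$ be the last time with $c_{n'}\le\rho$, and let $D=\{n,\ldots,n'\}$. The interval $[a_j,a_j+\delta/3]$ has length $2(k+1)/n$, so it contains at least $k+1$ values $c_\tau$ with $\tau\in D$. The \emph{knots} of phase $j$ are the values of $s_j$ at the first $k+1$ of these, and $I_j$ is the interval that the knots span. We have $s_j(a_j)=\nu_j$ and $\frac15\le s_j'\le1$. Hence all of $I_j$ is within $\delta$ of $\nu_j$, and each cell midpoint is at distance $\Omega(1/n)$ from every $s_j(c_\tau)$, $\tau\in D$.

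Each query time $T$ in phase $j$ has a coordinate $\sigma_T\in I_j$. At the other even times of the phase, fix $\sigma_T$ at the first midpoint of $I_j$.

\paragraph{The stream up to time $2n$.} For $t\le n$ let $x_t=(-1)^{t-1}\alpha$, so that $y_n=0$. For $t\in D$ let $y_t=\Phi(c_t)$. For $n'\le t\le2n$ place $P_t$ on the segment from $P_{n'}$ to $P_{2n}=F_1$. Since $\phi_1(c_\tau)\le y_\tau<g_1$,
\begin{equation}\label{eq:inside}
w_{\tau,2n}\le q_1=1+O(\rho)\qquad(\tau\in D).
\end{equation}
Thus $V_{2n}=n\alpha^2+O(1)$, where the second term does not depend on $\alpha$. Put $h_{2n}=q_1+\eta$ and choose $\alpha>0$ so that $\kappa_{2n}V_{2n}=h_{2n}$. By (\ref{eq:kappa}), $\alpha^2=(2+o(1))/\lambda$.

\paragraph{Even times after $2n$.} For even $T$ in phase $j$ set
\[
y_T=g_j+\sigma_T(c_T-f_j),\qquad b_T=q_j+\sigma_T^2(c_T-f_j),\qquad h_T=\max(h_{T-2},\,b_T-\eta).
\]
Here $b_T$ is the bound obtained by splitting at $F_j$, and $h_T$ is the value we want $\kappa_TV_T$ to take. Each of $y_T$, $b_T$ and $h_T$ equals $c_T+O(\rho)$. More precisely,
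\[
b_T=G_j(c_T)+o(1/n),\qquad\text{where }G_j(c)=\nu_j^2(c-a_j),
\]
because the error is $(\sigma_T^2-\nu_j^2)(c_T-f_j)=O(\delta/J)$.

For $c\ge1$ the function $(1+4a)^2(c-a)$ increases in $a\in[0,\rho]$, so $G_j\le G_{j-1}$ there. Also $G_1(1)=q_1$. Hence $h_{T-2}\ge G_j(c_{T-2})-o(1/n)$ for all even $T$ in phase $j$, including the first, and so
\begin{equation}\label{eq:hinc}
0\le h_T-h_{T-2}\le(2+o(1))/n.
\end{equation}
Within a phase $b_T$ is increasing, as $G_j(c_T)-G_j(c_{T-2})=\Omega(1/n)$. At a query time, $b_T\ge f_j+\Omega(1/J)$, while $h_{T_j}=f_j+O(\rho)$. Therefore
\begin{equation}\label{eq:tight}
h_T=b_T-\eta\quad\text{at every query time.}
\end{equation}

\paragraph{Odd times after $2n$.} For even $T>2n$, the required increase in the residual sum of squares is
\[
E_T=\frac{h_T}{\kappa_T}-\frac{h_{T-2}}{\kappa_{T-2}}=\frac{h_T-h_{T-2}}{\kappa_T}+h_{T-2}\Big(\frac1{\kappa_T}-\frac1{\kappa_{T-2}}\Big).
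\]
By (\ref{eq:kappa}) and (\ref{eq:hinc}), $2-o(1)\le\lambda E_T\le10+o(1)$. Meanwhile $w_{T-2,T}=O(n\rho^2)=o(1/\lambda)$. We can therefore define $z_{T-1}>0$ by
\[
w_{T-2,T}+z_{T-1}^2\Big(\frac1{\Delta_{T-1}}+\frac1{\Delta_T}\Big)=E_T,
\]
and place $P_{T-1}$ at distance $z_{T-1}$ below the chord $P_{T-2}P_T$. By (\ref{eq:gap}) and induction,
\begin{equation}\label{eq:steer}
\kappa_TV_T=h_T\quad\text{for all even }T\ge2n.
\end{equation}
Set $z_t=0$ for even $t$. As $\lambda\ge6$, for $2n\le t\le3n$ we have
\begin{equation}\label{eq:z}
y_t=c_t-z_t+O(\rho),\qquad z_t^2\le(\tfrac56+o(1))\Delta_t.
\end{equation}
For odd $t$ we also have $z_t^2=\Omega(1/(\lambda n))$, so $\rho=o(z_t)$.

Each $h_T$, $z_t$ and $y_t$ takes $O(1)$ operations to compute from $\sigma$, and $x_t$ is a linear function of $y_{t-1}$ and $y_t$. So the whole map takes $O(N)$ operations.

\subsection{When the test stops}\label{app:stop}

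We now prove parts (a) and (b) of Proposition \ref{prop:hard}.

\paragraph{Times $3\le T\le n$.} As $S_t$ alternates between $\alpha$ and $0$, direct calculation gives $W_T=w_{T-1,T}$ and
\[
\frac{(W_T,V_T)}{\alpha^2}=\begin{cases}(1,\;T),&\text{known mean},\\(T/(T-1),\;T),&\text{unknown mean, $T$ even},\\((T-1)/T,\;T-1/T),&\text{unknown mean, $T$ odd}.\end{cases}
\]
So $W_T/V_T\le1/(T-1)$. The statistic is at most $T\log\{1+1/(T-2)\}\le3$, and there is no alarm.

\paragraph{Locations before $n$.} Let $\tau<n<T$. Both $y_\tau$ and $y_T$ are non-negative. If $y_\tau\le y_T$ then $w_{\tau,T}\le w_{n,T}$. Otherwise $\tau$ is odd, $y_{\tau+1}=0$ and $w_{\tau,T}\le w_{\tau,\tau+1}\le2\alpha^2$. Thus
\begin{equation}\label{eq:early}
w_{\tau,T}\le\max\{w_{n,T},\ \tfrac23+o(1)\}.
\end{equation}

\paragraph{Times $n<T\le2n$.} Here $\kappa_TV_T\ge\kappa_{2n}V_n=1-o(1)$, so by (\ref{eq:early}) we need only consider $\tau\ge n$. If $T\le n'$ then $w_{\tau,T}\le\rho$. Otherwise write $P_T=(1-u)P_{n'}+uF_1$ with $0<u\le1$. Then
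\[
w_{\tau,T}\le(1-u)\rho+uq_1.
\]
For $\tau<n'$ this follows from convexity and (\ref{eq:inside}), and for $\tau\ge n'$ from $w_{\tau,T}\le u\,w_{n',2n}$. On the other hand $V_{2n}-V_T=(1-u)w_{n',2n}\le(1-u)q_1$, so
\[
\kappa_TV_T\ge\kappa_{2n}V_T\ge q_1+\eta-(1-u)\kappa_{2n}q_1.
\]
The difference between the two bounds is $\eta+(1-u)(q_1-\rho-\kappa_{2n}q_1)>0$, and there is no alarm.

\paragraph{The statistic after time $2n$.} We claim that for $T>2n$,
\begin{equation}\label{eq:W}
W_T=\max_{\tau\in D}w_{\tau,T}=c_T-2z_T+O(\rho).
\end{equation}
For $\tau\in D$ both coordinates of $P_\tau$ are $O(\rho)$. So (\ref{eq:z}) gives $w_{\tau,T}=c_T-2z_T+O(\rho)=c_T-o(1)$.

For $\tau\ge2n$, let $d=c_T-c_\tau\le c_T-1$ and write $y_T-y_\tau=d+\zeta$. Then $|\zeta|\le\max(z_\tau,z_T)+O(\rho)$. Since $d\ge\max(\Delta_{\tau+1},\Delta_T)$ and $\rho^2=o(d)$, (\ref{eq:z}) gives $\zeta^2/d\le\frac56+o(1)$. Hence
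\[
w_{\tau,T}=d+2\zeta+\zeta^2/d\le c_T-\tfrac16+o(1).
\]
For $n'<\tau<2n$, convexity gives $w_{\tau,T}\le\max(w_{n',T},w_{2n,T})$. Locations before $n$ are covered by (\ref{eq:early}). This proves (\ref{eq:W}).

\paragraph{Odd times after $2n$.} By (\ref{eq:kappa}) and (\ref{eq:steer}), $\kappa_TV_T\ge h_{T-1}\kappa_T/\kappa_{T-1}=c_T+O(\rho)$. As $\rho=o(z_T)$, (\ref{eq:W}) shows that there is no alarm.

\paragraph{Even times after $2n$.} By (\ref{eq:steer}), the alarm condition is $W_T>h_T$. Let $T$ be in phase $j$ and $\tau\in D$, and put $\tilde P=(c_\tau,\phi_j(c_\tau))$. We have $\phi_j(c_\tau)\le y_\tau<y_T$. Applying (\ref{eq:gap}) to $\tilde P,F_j,P_T$ gives
\[
w_{\tau,T}\le w(\tilde P,P_T)=b_T-\frac{(f_j-c_\tau)(c_T-f_j)}{c_T-c_\tau}\{\sigma_T-s_j(c_\tau)\}^2.
\]
The fraction is $\Omega(1/n)$. If $\sigma_T$ is a midpoint, it follows that $W_T\le b_T-\Omega(n^{-3})<b_T-\eta\le h_T$. This completes the proof of (a).

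If $T$ is a query time and $\sigma_T$ is a knot, then $\sigma_T=s_j(c_\tau)$ for some $\tau$ with $P_\tau=\tilde P$. So $W_T\ge b_T>h_T$ by (\ref{eq:tight}), whatever the other coordinates are. The test has therefore stopped by time $T\le N$, which proves (b). \hfill$\square$

\subsection{Counting components}\label{app:count}

We use the theorem of \citet{benor}: there is an absolute constant $C_0$ such that a subset of $\mathbb R^m$ accepted by an algebraic computation tree of depth $d$ has at most $2^{C_0(d+m)}$ connected components.

Take a deterministic algorithm for the test, and a budget $d$. Form a tree with input $\sigma$ as follows. It rejects if $\sigma$ is outside the product of the intervals. Otherwise it computes $x_{1:N}(\sigma)$, runs the algorithm for at most $d$ operations, and accepts if the algorithm has finished with no alarm. Its depth is $d+O(N)$.

By Proposition \ref{prop:hard}(b), no accepted vector has a knot as a coordinate. Two different midpoint vectors are separated by a knot in some coordinate, so if both are accepted they lie in different components. By part (a), every midpoint vector whose stream is processed within the budget is accepted. Hence at most $2^{C_0d+O(N)}$ of the $k^m$ midpoint streams are processed within $d$ operations.

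As $m\log k=\Omega(N\log N)$, we can choose $C>0$ so that for $d=\lceil2CN\log N\rceil$ this is less than half of them. The average cost over midpoint streams is then at least $CN\log N$. For a randomised algorithm that never errs, apply this with the random choices fixed, and then average over those choices. This proves Theorem \ref{thm:lower}. \hfill$\square$

\subsection{Two streams}\label{app:two}

Multiplying both streams by a constant rescales the threshold, so it is enough to treat threshold $4$. As the first stream take that of Appendix \ref{app:build}, built with $\lambda=6$. On the same clock, define the second by $y'_t=\sqrt{(4-h_t)\Delta_t}$ for even $t>2n$, and $y'_t=0$ otherwise. Note that $2-o(1)\le4-h_t\le3+o(1)$.

For $T\le2n$ we have $W'_T=0$, and the bounds of Appendix \ref{app:stop} give $W_T\le1+o(1)$. Now let $T>2n$. If $\tau\le T-2$, then $|y'_T-y'_\tau|\le\max(y'_\tau,y'_T)$, and $c_T-c_\tau$ is at least both $\Delta_{\tau+1}+\Delta_{\tau+2}$ and $\Delta_{T-1}+\Delta_T$. Such a $\tau$ therefore contributes at most $\frac32+o(1)$ to $W'_T$. Including $\tau=T-1$, we obtain
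\[
W'_T=4-h_T\quad(T\text{ even}),\qquad W'_T\le4-c_T+O(\rho)\quad(T\text{ odd}).
\]
At odd times (\ref{eq:W}) gives $W_T+W'_T\le4-2z_T+O(\rho)<4$. At even times the alarm condition is $W_T>h_T$, exactly as before. So (a) and (b) of Proposition \ref{prop:hard} hold for the two-stream test, and the argument of Appendix \ref{app:count} proves Theorem \ref{thm:two}. \hfill$\square$

\subsection{The matching algorithm}\label{app:upper}

Let $Z_{\tau,T}=(y_T-y_\tau)/\sqrt{c_T-c_\tau}$. It suffices to compute $\max(0,\max_\tau Z_{\tau,T})$ for the data and for their negatives. For a set $B$ of locations before $T$, define
\[
H_{B,T}(r)=\min_{\tau\in B}\big\{y_\tau+r\sqrt{c_T-c_\tau}\big\},\qquad r\ge0.
\]
This is a lower envelope of lines whose slopes are positive and strictly decreasing in $\tau$. Call $\tau$ \emph{active in $B$ at time $T$} if it is the unique minimiser for some $r>0$. Activity does not depend on $y_T$, so it can be determined in advance. A location that is active in $B$ is also active in any subset containing it.

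\begin{lemma}\label{lem:active}
(a) A location that is active in $B$ at time $T$ is active in $B$ at all later times.

(b) Along the active locations, in order, $Z_{\tau,T}$ strictly increases and then strictly decreases, with at most one tie at the top. Either part may be empty. If $\max_{\tau\in B}Z_{\tau,T}>0$, then this maximum is attained at an active location.
\end{lemma}
{\bf Proof:} (a) Let $\tau$ be the unique minimiser at $r$, and let $T'>T$. Put $d=c_{T'}-c_T$, $\sigma=r/\sqrt{c_T-c_\tau}$ and $r'=\sqrt{r^2+\sigma^2d}$. For each $s\in B$, the Cauchy--Schwarz inequality gives
\[
r'\sqrt{c_{T'}-c_s}\ge r\sqrt{c_T-c_s}+\sigma d,
\]
with equality for $s=\tau$. So $\tau$ is the unique minimiser at $r'$ at time $T'$.

(b) The line for $\tau$ reaches height $y_T$ at $r=Z_{\tau,T}$. If consecutive active lines $\tau<\tau'$ meet at height $v$, then $Z_{\tau',T}-Z_{\tau,T}$ has the sign of $y_T-v$. These heights strictly increase along the envelope. A positive maximum of $Z_{\tau,T}$ is the root of $H_{B,T}(r)=y_T$, and some active line attains the envelope there. \hfill$\square$

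\medskip
Consider the subproblem with $p$ consecutive locations $s,\ldots,s+p-1$. At each time $T=s+1,\ldots,s+p$ we must report $\max(0,\max_{s\le\tau<T}Z_{\tau,T})$. For $p$ below a constant we use direct evaluation. Otherwise we split the locations into blocks of size $\lceil p^{3/4}\rceil$, the last possibly shorter. The block containing $T-1$ is handled recursively, and earlier blocks are called \emph{complete}. Each time a block becomes complete we perform Steps 1 and 2, for the remaining times of the subproblem.

\paragraph{Step 1: making the new block $B$ searchable.} Keep its locations in a linked list, and sweep backwards through the remaining times. The \emph{key} of a list element is the last of these times at which it is inactive in the set formed by itself and its neighbours, or $-\infty$ if there is none. By Lemma \ref{lem:active}(a), binary search finds a key in $O(\log p)$ operations. At time $T$, while some key is at least $T$, delete that element and recompute the keys of its neighbours. Holding the keys in a heap lets us skip times with no deletion, so the sweep costs $O(|B|\log p)$.

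After time $T$ is processed, the list is exactly the active set at $T$. Indeed, each deleted element is inactive in $B$ at some time $T'\ge T$, and hence at $T$. The list thus has the same envelope as $B$. Each survivor is active among its neighbours, so consecutive surviving lines cross at positive and strictly increasing values of $r$. Every survivor therefore contributes a piece of the envelope.

Record the deletions in a balanced binary tree on $B$, each of whose nodes stores its first and last surviving leaf. Keep all versions by copying one root-to-leaf path per deletion. The version for a given time is found by binary search. At a node with two non-empty children, the last leaf on the left and the first on the right are consecutive active locations, and comparing them tells us which way to descend. So for any remaining $T$, in $O(\log p)$ operations, we can find
\begin{itemize}
\item[(i)] the active location with the largest $Z_{\tau,T}$, once $y_T$ is known; or
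\item[(ii)] the line that forms $H_{B,T}$ immediately to the right of a given $r\ge0$.
\end{itemize}

\paragraph{Step 2: choosing representatives.} Let $B_1,\ldots,B_M$ be the complete blocks in order, so that $M\le p^{1/4}$, and let $B_*$ be their union. Fix $T$ and write $H_j=H_{B_j,T}$. For $i<j$ the difference $H_i-H_j$ is strictly increasing and unbounded. Let $r_{ij}$ be the least $r\ge0$ at which it is non-negative.

To compute $r_{ij}$, descend the tree of $B_i$, using (ii) on $B_j$ to find the sign of $H_i-H_j$ at each breakpoint met. This identifies a piece of $H_i$ containing $r_{ij}$. Do the same with the roles exchanged, intersect the two lines, and take the positive part. The cost is $O(\log^2p)$.

For $r>0$, the envelope $H_j$ is strictly below all the others exactly when
\[
\max\big(0,\max_{i<j}r_{ij}\big)<r<\min_{l>j}r_{jl},
\]
where an empty minimum is $\infty$. So $B_j$ contains a location active in $B_*$ if and only if this interval is non-empty. In that case, applying (ii) at its left end returns one. By Lemma \ref{lem:active}(a), binary search finds the first remaining time, if any, at which this happens. The location returned at that time is the \emph{representative} of $B_j$, and it stays active in $B_*$ from then on.

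Doing this for all $j$ costs $O(M^2\log^3p)=O(p^{3/4})$. Until the next block is complete, we keep a sorted array of the representatives whose time has arrived. All insertions into it together cost $O(M^2)$.

\paragraph{Step 3: processing an observation.} Lemma \ref{lem:active}(b) applies to the array, so binary search finds its entry with the largest $Z_{\tau,T}$. Applied to $B_*$, the lemma shows that a best active location lies between the two neighbours of this entry, inclusive, where a missing neighbour imposes no limit. A block with no entry in the array has no location active in $B_*$. It therefore suffices to apply (i) to the blocks of the best entry and its neighbours. We report the largest of these values, the value from the recursive call, and $0$. Apart from the recursion this costs $O(\log p)$.

\paragraph{Total cost.} Let $\Gamma(p)$ be the largest amortised cost per iteration over subproblems of size at most $p$. We have shown that $\Gamma(p)\le\Gamma(\lceil p^{3/4}\rceil)+O(\log p)$. The logarithms decrease geometrically, so $\Gamma(p)=O(\log p)$. For an unbounded stream, whenever the current subproblem ends we double $p$ and replay the stored data. This proves Theorem \ref{thm:upper}. \hfill$\square$

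\subsection{Average cost of the adaptive check}\label{app:avg}

\paragraph{Faces of the minorant.} The face lengths of the convex minorant on $[0,T-1]$ are distributed as the cycle lengths of a uniform permutation of $T-1$ objects. Given the lengths, the increments can be generated as independent sums of the corresponding numbers of observations, and the faces are then arranged by slope \citep[Theorem 1]{ap}. So a face of length $\ell$ carries an independent standard Gaussian mark $\xi$. Its slope is $\mu+\xi/\sqrt\ell$, and its value of $w$ is $(\mu\sqrt\ell+\xi)^2$.

The numbers of cycles of each length have joint falling factorial moments of orders $(m_\ell)$ equal to $\prod_\ell\ell^{-m_\ell}$ if $\sum_\ell\ell m_\ell\le T-1$, and to $0$ otherwise \citep[Lemma 1.1]{abt}. Consequently, if $X=\sum_{\rm faces}\psi_\ell(\xi)$ with $\psi_\ell\ge0$, and $\theta>0$, then
\begin{equation}\label{eq:mom}
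\mathbb EX=\sum_{\ell<T}\frac{\mathbb E\psi_\ell}\ell,\qquad
\operatorname{Var}X\le\sum_{\ell<T}\frac{\mathbb E\psi_\ell^2}\ell,\qquad
\log\mathbb Ee^{\theta X}\le\sum_{\ell<T}\frac{\mathbb Ee^{\theta\psi_\ell}-1}\ell.
\end{equation}
In particular $\mathbb EK^2=O(\log^2N)$, uniformly in $T\le N$. Note that $R_T\le K$.

\paragraph{No early alarm.} Fix $u\le1$ with $u\beta<A$. For $\tau<t\le N$ we have $\sqrt{w_{\tau,t}}\le\mu\sqrt{t-\tau}+|Y_{\tau,t}|$, where $Y_{\tau,t}$ is the centred and standardised sum of $x_{\tau+1},\ldots,x_t$. It is known that $\max|Y_{\tau,t}|/\sqrt{2\log N}\to1$ in probability \citep{shao,sv}. Choose $\epsilon>0$ with $\sqrt{\epsilon\beta}+\sqrt2<\sqrt A$. With probability tending to one, no window of length at most $\epsilon N$ then raises an alarm.

Over longer windows $\max|Y_{\tau,t}|=O_p(1)$, by Kolmogorov's inequality. For these windows $w_{\tau,t}\le(u\beta+o_p(1))\log N$ when $t\le\lceil uN\rceil$. So with probability tending to one there is no alarm by time $\lceil uN\rceil$.

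\paragraph{The case $\beta<A-\frac12$.} Take $\psi_\ell(\xi)=2\mu\sqrt\ell\,\xi_++\xi_+^2$, where $\xi_+=\max(\xi,0)$. Then $U_K\le\beta\log N+X+x_T^2$. Let $\theta=(\log N)^{-1/2}$. As $\theta\mu\sqrt\ell=O(1)$ for $\ell\le N$,
\[
\mathbb Ee^{\theta\psi_\ell}-1\le\theta\{\tfrac12+O(\mu\sqrt\ell)\}+O\{\theta^2(1+\mu^2\ell)\}.
\]
So (\ref{eq:mom}) gives $\log\mathbb Ee^{\theta X}\le\frac12\sqrt{\log N}+O(1)$. Also $x_T$ is independent of $X$, and $\mathbb Ee^{\theta x_T^2}=O(1)$. By Markov's inequality,
\[
\mathbb P(U_K>\lambda)=O\big(e^{-(A-\beta-1/2)\sqrt{\log N}}\big).
\]
Since $R_T\le1+K\mathbf 1\{U_K>\lambda\}$, the Cauchy--Schwarz inequality gives $\mathbb ER_T\le1+o(1)$, uniformly in $T\le N$. The reverse bound holds because, with probability tending to one, there is no alarm by time $N$.

\paragraph{The logarithmic term.} Let $0\le\beta\le A$, fix $u\in(0,1)$, and put $T=\lceil uN\rceil$ and $\gamma_*=(u\beta+\frac12-A)_+<\frac12$. We show that $R_T/\log N\to\gamma_*$ in probability.

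Fix $\gamma\in(0,\frac12)$. Call a face \emph{steep} if its slope exceeds $N^{-\gamma}$, and \emph{shallow} if its slope is in $(0,N^{-\gamma}]$. Let $i_\gamma-1$ be the number of shallow faces, so that $K-i_\gamma$ is the number of steep ones. A face of length $\ell$ is steep with probability $\mathbb P\{\xi>\sqrt\ell(N^{-\gamma}-\mu)\}$, and $\mu=o(N^{-\gamma})$. By (\ref{eq:mom}) and Chebyshev's inequality,
\begin{equation}\label{eq:steep}
K-i_\gamma=(\gamma+o_p(1))\log N.
\end{equation}
By (\ref{eq:mom}) again, the total length of the steep faces has mean $O(N^{2\gamma})$. With probability tending to one it is therefore less than $\ell_0=N/\log^2N$.

Next we sum $w$ over the shallow faces. For $\ell\le\ell_0$ we have $\mu\sqrt\ell=o(1)$, and the contribution of a face has bounded second moment. Its mean tends to $0$ uniformly for $\ell\le N^{2\gamma}/\log N$, and to $\frac12$ uniformly for $N^{2\gamma}\log N\le\ell\le\ell_0$. By (\ref{eq:mom}), the faces with $\ell\le\ell_0$ contribute $(\frac12-\gamma+o_p(1))\log N$.

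With probability tending to one, no face with $\ell>\ell_0$ is steep, and these long faces contribute $\sum(\mu\sqrt\ell+\xi)_+^2$. By (\ref{eq:mom}) they satisfy $\sum\ell=T-O_p(\ell_0)$ and $\sum\xi^2=O_p(\log\log N)$. By the triangle inequality, the square root of their contribution differs from $\mu(\sum\ell)^{1/2}$ by at most $(\sum\xi^2)^{1/2}$. So they contribute $(u\beta+o_p(1))\log N$. Altogether,
\begin{equation}\label{eq:shallow}
\sum_{l<i_\gamma}w_{\tau_l,\tau_{l+1}}=(u\beta+\tfrac12-\gamma+o_p(1))\log N.
\end{equation}

Suppose $\gamma<\gamma_*$. With probability tending to one, (\ref{eq:shallow}) exceeds $\lambda$ and there is no alarm by time $T$. Then $U_i>\lambda$ for all $i\ge i_\gamma$, and $R_T>K-i_\gamma$.

Suppose $\gamma>\gamma_*$. The law of the iterated logarithm for the reversed centred walk gives $\max_{\ell\le\ell_0+1}w_{T-\ell,T}=O_p(\log\log N)$, and hence $w_{\tau_{i_\gamma},T}=o_p(\log N)$. By (\ref{eq:shallow}), with probability tending to one $U_{i_\gamma}<\lambda$, and so $R_T\le K-i_\gamma+1$.

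With (\ref{eq:steep}), these two cases give $R_T/\log N\to\gamma_*$ in probability. The bound on $\mathbb EK^2$ gives convergence of the means, and allows dominated convergence in $u$. Therefore
\[
\frac1{N\log N}\sum_{T=1}^N\mathbb ER_T\longrightarrow\int_0^1(u\beta+\tfrac12-A)_+\,du.
\]
For $\beta\ge A-\frac12$ the integral equals $(\beta-A+\frac12)^2/(2\beta)$. This proves Theorem \ref{thm:avg}. \hfill$\square$

\end{document}
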